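# Persistence at polynomial cost: the exact reach of the Lasso and a barrier for variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response is to be predicted linearly from $m=n^\alpha$ explanatory variables, given $n$ normal observations. Greenshtein and Ritov showed that the best predictor with $k=o(n/\log n)$ non-zero coefficients can be matched by exhaustive search, and at the cost of a Lasso if its $l_2$ norm is bounded. We study how far efficient procedures can go. First, we find the exact loss of the Lasso at the critical $l_1$ radius, and show that no procedure has a better constant. Second, for a known covariance, we replace the $l_2$ assumption by a condition that is necessary and sufficient for persistence with polynomially many statistical queries. Third, we show that sparsity alone is far from sufficient. Such procedures fail already at $k=n^{0.205}$, and at $k=n^{0.41}$ even when the covariance is known. The earlier barrier was $k=n^{1/2}$, and it required an unknown covariance.

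Running head: Persistence at Polynomial Cost. Key words: Lasso, permanent, persistence, statistical query, variable selection.

## 1 Introduction

The size of a usable set of predictors is limited by the number of observations, and also by the work needed to search the set. We examine both limits in the triangular array of Greenshtein and Ritov (2004), referred to below as GR.

Let $Z^i=(Y^i,X_1^i,\dots,X_m^i)$, $i=1,\dots,n$, be i.i.d. with distribution $F\in\mathcal F^n$, where $m=n^\alpha$ and $\alpha>1$. For a set $B^n\subset R^m$ put
$$L_F(\beta)=E_F\Big(Y-\sum_j\beta_jX_j\Big)^2,\qquad L_F^*=\inf_{\beta\in B^n}L_F(\beta).$$

**Definition 1** *A sequence of procedures $\hat\beta^n$ is persistent with respect to $B^n$ if $(L_{F_n}(\hat\beta^n)-L_{F_n}^*)_+\to0$ in probability for every sequence $F_n\in\mathcal F^n$.*

The procedure need not take its values in $B^n$. Throughout we assume

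**B:** The members of $\mathcal F^n$ are centered normal distributions with $EY^2\le1$.

Let $B_k^n$ be the set of vectors with at most $k$ non-zero entries, and $B_b^n$ the $l_1$ ball of radius $b$. The Lasso minimizes the empirical risk over $B_b^n$. GR proved that it is persistent for $b=o((n/\log n)^{1/4})$ under moment conditions. In the normal case the relevant radius is $o((n/\log n)^{1/2})$. Under **B** they identified $n/\log n$ as the critical order of $k$ (their Theorems 5 and 6). Their Theorem 7 reaches that order at the cost of a Lasso, provided that the variances and the $l_2$ norm of the best predictor are bounded.

To ask what efficient procedures can do without that proviso, one needs a model of computation. We use the statistical queries of Kearns (1998), in the form given by Feldman et al. (2017).

**Definition 2** *A query procedure submits functions $\phi:R^{m+1}\to[0,1]$, one at a time, and then outputs a predictor. It may be adaptive and randomized. An answer to $\phi$ is admissible if it differs from $p=E_F\phi$ by at most $\max\{1/n,\sqrt{p(1-p)/n}\}$. The cost is the number of queries. The procedure is persistent if Definition 1 holds for every rule of admissible answers.*

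**Remark 1** The tolerance is the sampling error of a frequency based on $n$ observations. Computation between queries is free. The model covers the usual moment and gradient methods; see Feldman, Guzmán and Vempala (2017). Lower bounds in it need no unproved hypothesis, but they are not statements about all polynomial-time algorithms.

The radius of the Lasso has been studied further by Bartlett, Mendelson and Neeman (2012). For normal data, the bound of Zhou et al. (2021) shows that its root risk exceeds the optimal one by at most about $b\sqrt{2\log m/n}$. Sharp minimax constants are available for a correct sparse model with independent variables; see Guo et al. (2024). In Section 2 we show that, with no model and an arbitrary covariance, the sharp quantity is $b\sqrt{2\log(m/n)/n}$.

Kelner, Koehler, Meka and Rohatgi (2023) dealt with ill conditioning by adding linear combinations of the $X_j$ as new explanatory variables. In Section 3 we show that, for a known covariance, this device exhausts the power of query procedures. Persistence at polynomial cost is possible if and only if $B^n$ is nearly contained in an $l_1$ ball of radius $o(\sqrt n)$ over polynomially many such variables.

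Section 4 contains the main result, which concerns $B_k^n$. The hardness theorems of Zhang, Wainwright and Jordan (2014), Gupte, Vafa and Vaikuntanathan (2024), and Lin, Mirrokni and Woodruff (2026) require a sparse output. Those of Kelner et al. (2021) concern preconditioned versions of the Lasso. For general procedures with unrestricted output, the strongest results we know are by Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). They give evidence, in query and low-degree models, that about $k^2$ observations are needed when the covariance is unknown.

We raise the exponent 2 to $2\log_2(2e)=4.885\ldots$. For a known covariance, where we are aware of no earlier exponent above 1, we obtain $\log_2(2e)=2.442\ldots$.

## 2 The Lasso at the critical radius

In this section $\mathcal F^n$ consists of all distributions satisfying **B** with $EX_j^2\le1$ for every $j$, and $B^n=B_b^n$. We write $\|\cdot\|$ for both Euclidean and $L_2$ norms.

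**Theorem 1** *Suppose that $b\sqrt{2\log(m/n)/n}\to\omega<\infty$.*

*(i) For every sequence $F_n\in\mathcal F^n$ the Lasso satisfies*
$$\sqrt{L_{F_n}(\hat\beta)}\le\sqrt{L_{F_n}^*}+\omega+o_p(1).$$

*(ii) Let $0<\omega\le1$ and $\epsilon>0$. For every procedure based on the sample there are $F_n\in\mathcal F^n$ such that $\sqrt{L_{F_n}^*}\le1-\omega+\epsilon$ for large $n$, while $L_{F_n}(\hat\beta)\ge1-o_p(1)$.*

Part (i) combines Gordon's inequality with Maurey's sampling argument; compare Bellec (2019). The example in (ii) resembles those of Ingster, Pouet and Tsybakov (2009), and its behavior is of the all-or-nothing type studied by Reeves, Xu and Zadik (2019).

**Proof.** (i) Regard the residuals $r_\beta=Y-\sum\beta_jX_j$ as vectors in a Euclidean space. Their sample values are $Gr_\beta$, where $G$ is a standard normal matrix with $n$ rows. Fix $\epsilon>0$, and put $R=\sqrt{L_F^*}+\omega+\epsilon$ and
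$$\mathcal T=\{r_\beta/\|r_\beta\|:\ \beta\in B_b^n,\ \|r_\beta\|\ge R\}.$$
Let $g$ be a standard normal vector. By Gordon (1988), with probability at least $1-e^{-y^2/2}$,
$$\inf_{x\in\mathcal T}\|Gx\|\ge\sqrt{n-1}-E\sup_{x\in\mathcal T}\langle g,x\rangle-y.\tag{1}$$

Take $k=\lceil n/\log^2n\rceil$. Every $\beta\in B_b^n$ is the mean of an average $\tilde\beta$ of $k$ i.i.d. vectors from $\{0,\pm be_j\}$, and $E\|r_{\tilde\beta}\|^2\le\|r_\beta\|^2+b^2/k$. If $P_S$ is the projection on the span of $Y$ and $X_j$, $j\in S$, it follows that
$$\langle g,r_\beta\rangle\le\big(\|r_\beta\|+b/\sqrt k\big)\max_{|S|=k}\|P_Sg\|.$$
By Gaussian concentration, the expected maximum is at most
$$\sqrt{k+1}+\sqrt{2k\log(em/k)}=(1+o(1))\sqrt{2k\log(m/n)}=o(\sqrt n).$$
So the expectation in (1) is at most $(\omega/R+o(1))\sqrt n$.

Take $y=n^{1/4}$. With probability tending to one, every $\beta\in B_b^n$ with $\|r_\beta\|\ge R$ has empirical root risk at least $\sqrt{L_F^*}+\epsilon-o(1)$. The best predictor has empirical root risk $\sqrt{L_F^*}+o_p(1)$, so no such $\beta$ is selected.

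(ii) Fix $\zeta\in(0,1)$ and $\Gamma\ge1$. Put
$$\theta^2=2(1-\zeta)\log(m/n)/n,\qquad k=\lceil\Gamma/\theta^2\rceil,\qquad N=\lfloor m/k\rfloor.$$
Then $k\theta^2\to\Gamma$ and $\log N\sim\log(m/n)$. Form $k$ disjoint groups of $N$ indices, and let $S$ contain one index drawn uniformly from each group. With $Y,\xi_1,\dots,\xi_m$ independent standard normal, set
$$W_j=\xi_j+\theta Y1\{j\in S\},\qquad X_j=W_j/\sqrt{1+\theta^2}.$$
Write $s=1_S/\sqrt k$. The predictor $\sum g_jW_j$ has risk
$$(1-\theta\sqrt k\langle g,s\rangle)^2+\|g\|^2.\tag{2}$$
For $\beta=b1_S/k$ this tends to $(1-\omega\sqrt{1-\zeta})^2+\omega^2(1-\zeta)/\Gamma$. A small $\zeta$ and a large $\Gamma$ give the claim about $L^*$.

Let $\ell_A$ be the likelihood ratio of the sample when $S$ is replaced by a set $A$, relative to the empty set. For $A\subset S$, a small fixed $\lambda\in(0,1)$ and large $n$, conditioning on the responses gives
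$$E\ell_A^\lambda=\big(1-\lambda(1+\lambda)|A|\theta^2\big)^{-n/2}\le N^{\lambda(1-\zeta/2)|A|}.$$

Let $S'$ be drawn from the posterior of $S$. Fix a collection of groups, and let $A$ be the part of $S$ lying in them. The posterior probability of $S'\cap S=A$ is $V_A/V$. Here $V=N^{-k}\sum_{S'}\ell_{S'}$, and $V_A$ is the part of that sum with $S'\cap S=A$.

Given $S$, the responses and the variables in $S$, the mean of $V_A$ is at most $N^{-|A|}\ell_A$. Also $EV^{-1}=1$. By the inequalities of Hölder and Jensen,
$$E\frac{V_A}V\le E\Big(\frac{V_A}V\Big)^{\lambda/(1+\lambda)}\le(EV_A^\lambda)^{1/(1+\lambda)}\le N^{-\lambda\zeta|A|/4}.$$
There are $2^k$ collections and $N\to\infty$. Hence $|S\cap S'|/k\to0$ in probability.

For any unit vector $v$ computed from the sample we obtain, using the Frobenius norm,
$$E\langle v,s\rangle^2\le E\big\|E(ss^T\mid\text{sample})\big\|\le\big(E|S\cap S'|^2/k^2\big)^{1/2}\to0.$$
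The risk (2) is at least $1-k\theta^2\langle g/\|g\|,s\rangle^2$, so it is at least $1-o_p(1)$ for any procedure. This holds on average over $S$, and hence for some sequence of sets $S$. □

## 3 Persistence at polynomial cost. The case of a known covariance.

Now $\mathcal F^n$ consists of all distributions satisfying **B** under which $(X_1,\dots,X_m)$ has a given covariance $\Sigma_n$. The sets $B^n$ are arbitrary, except that $\lambda B^n\subset B^n$ for $0\le\lambda\le1$.

Let $\mathcal K_n$ be the set of variables $\sum\beta_jX_j$, $\beta\in B^n$, of variance at most 1. A predictor of larger variance is improved by shrinking it, so $L_F^*$ is the infimum of the risk over $\mathcal K_n$. A *derived variable* is a linear combination of the $X_j$ with variance 1.

**D:** There are $M=n^{O(1)}$ derived variables $U_1,\dots,U_M$ and a radius $b=o(\sqrt n)$ such that the set $\mathcal C_n=\{\sum c_jU_j:\|c\|_1\le b\}$ satisfies $\sup_{f\in\mathcal K_n}\operatorname{dist}(f,\mathcal C_n)\to0$.

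The predictors allowed in Theorem 7 of GR satisfy **D**, with the standardized $X_j$ and $b=O(\sqrt k)$.

**Theorem 2** *A persistent query procedure of cost $n^{O(1)}$ exists if and only if **D** holds.*

Turning queries into a set of test directions is a familiar idea in learning theory; see Feldman (2012). We need one lemma. Let $F_0$ be a reference distribution, with expectation $E_0$.

**Lemma 1** *If $(E_F\phi-E_0\phi)^2\le\operatorname{var}_0(\phi)/(2n)$, then $E_0\phi$ is admissible under $F$.*

**Proof.** Let $p=E_F\phi$, $p_0=E_0\phi$ and $\Delta=|p-p_0|$. Then $\operatorname{var}_0(\phi)\le p_0(1-p_0)\le p(1-p)+\Delta$. Hence $\Delta^2\le\max\{p(1-p),\Delta\}/n$. □

The *null rule* answers $E_0\phi$ when this is admissible, and $E_F\phi$ otherwise. For a fixed random seed, the *null run* of a procedure is the run in which every answer is $E_0\phi$. The null run does not depend on $F$.

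**Proof of Theorem 2:** *Sufficiency.* We use the Frank–Wolfe iteration. Assume $b\ge1$, and put $\epsilon=b/\sqrt n$, $h=1/(b\sqrt n)$ and $f_0=0$.

At step $i$ let $r_i=Y-f_i$, and query $1\{r_iU_j>0\}$ for every $j$. If $r_i\ne0$, the mean is $\frac12+\frac1\pi\arcsin\operatorname{corr}(r_i,U_j)$. The answers therefore give all the correlations to within $\pi/\sqrt n$. So we can select $g_i\in\{\pm bU_j\}$ with
$$\langle r_i,g_i\rangle\ge\max_{f\in\mathcal C_n}\langle r_i,f\rangle-2\pi\epsilon\|r_i\|.$$
If $r_i=0$, any choice satisfies this. Set $f_{i+1}=(1-h)f_i+hg_i$.

Let $d_i$ be the excess of the risk of $f_i$ over the minimal risk in $\mathcal C_n$. By convexity, and since $2\|r_i\|\le2+d_i$, for large $n$
$$d_{i+1}\le(1-h)d_i+4\pi h\epsilon\|r_i\|+4h^2b^2\le(1-h/2)d_i+17h\epsilon.$$
Thus $d_n\le e^{-1/(2\epsilon)}+34\epsilon\to0$. By **D** the procedure is persistent, and its cost is $nM$.

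*Necessity.* Let $W\in R^d$, $d\le m$, be an orthonormal basis of the span of the $X_j$, and identify $f\in R^d$ with the predictor $\langle f,W\rangle$. Under $F_0$ let $(Y,W)$ be standard normal. Fix $\epsilon\in(0,1/2]$. For a unit vector $u$, let $F_u$ have the same laws of $Y$ and of $W$, but $\operatorname{cov}(Y,W)=\epsilon u$. Under $F_u$ the risk of $f$ is
$$1-2\epsilon\langle u,f\rangle+\|f\|^2.\tag{3}$$

Mehler's formula, with orthonormal Hermite polynomials $H_j$, gives
$$dF_u/dF_0=\sum_{j\ge0}\epsilon^jH_j(Y)H_j(\langle u,W\rangle).$$
The maps $u^{\otimes j}\mapsto H_j(Y)H_j(\langle u,W\rangle)$ extend to isometries of the symmetric tensors, with orthogonal ranges. So for each query $\phi$ there are tensors $T_j$ such that
$$E_{F_u}\phi-E_0\phi=\sum_{j\ge1}\epsilon^j\langle T_j,u^{\otimes j}\rangle,\qquad\sum_{j\ge1}\|T_j\|^2\le\operatorname{var}_0(\phi).$$
View $T_j$ as a $d\times d^{j-1}$ matrix, and let $A=\sum_jT_jT_j^T$. Its trace is at most $\operatorname{var}_0(\phi)$. If $g$ ranges over an orthonormal eigenbasis of $A$, then by Cauchy–Schwarz
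$$(E_{F_u}\phi-E_0\phi)^2\le2\epsilon^2u^TAu\le2\epsilon^2\operatorname{var}_0(\phi)\max_g\langle g,u\rangle^2.\tag{4}$$

Consider a persistent procedure of cost $q$. For each seed, collect the eigenbases belonging to the queries of the null run, and the direction of its output if that is non-zero. This gives at most $qm+1$ unit vectors. Put $\tau=1/(2\epsilon\sqrt n)$. Say that the seed *detects* $u$ if $|\langle g,u\rangle|>\tau$ for one of these vectors.

Suppose that the seed does not detect $u$. By (4) and Lemma 1, the null rule then produces the null run under $F_u$. By (3), the output has risk at least $1-1/(4n)$.

Call $u$ *relevant* if $\langle u,f\rangle\ge\epsilon$ for some $f\in\mathcal K_n$. In that case $\epsilon^2f$ has risk at most $1-\epsilon^4$. By persistence, for large $n$ every relevant $u$ is detected with probability at least $1/2$.

The relevant vectors contain a $\tau/2$-net of size at most $(1+4\sqrt n)^m$. By a union bound, some $O(m\log n)$ seeds together detect every point of the net. Let $U_1,\dots,U_M$ be all the vectors belonging to these seeds. Then $M=O(qm^2\log n)$, and $\max_j|\langle U_j,u\rangle|\ge\tau/2$ for every relevant $u$.

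Take $b=2/\tau=4\epsilon\sqrt n$. If some $f\in\mathcal K_n$ were at distance more than $\epsilon$ from $\mathcal C_n$, separation would give a unit vector $u$ with
$$1\ge\langle u,f\rangle>\epsilon+b\max_j|\langle U_j,u\rangle|.$$
This $u$ is relevant, so the right side exceeds 1, a contradiction. The bound on $M$ does not depend on $\epsilon$. Letting $\epsilon\to0$ slowly gives **D**. □

**Corollary 1** *If a persistent query procedure of polynomial cost exists, then the ordinary Lasso on suitable $n^{O(1)}$ derived variables is persistent when computed from $n\log n$ observations.*

**Proof.** Apply Theorem 1(i), with $\omega=0$, to the variables in **D**. They may be repeated to make their number a power of the sample size. □

## 4 Complexity of persistent variable selection

We return to $B_k^n$ under **B** alone. Put $\gamma=\log_2(2e)$, so that $1/\gamma=0.4093\ldots$ and $1/(2\gamma)=0.2046\ldots$.

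**Theorem 3** *Fix $a\ge1$, $\sigma\in(0,1)$ and $\kappa\in(1/(2\gamma),1)$. There is an $\alpha_0$ such that the following holds whenever $\alpha\ge\alpha_0$ and $k\ge n^\kappa$.*

*(i) For every query procedure of cost at most $m^a$ there are distributions $F_n$ satisfying **B**, and admissible answers, such that the regression of $Y$ on $X$ belongs to $B_k^n$ and has risk $\sigma^2$, while*
$$L_{F_n}(\hat\beta)\ge1-o_p(1).$$

*(ii) If $\kappa>1/\gamma$, the covariance of $X$ under $F_n$ may be taken to be a matrix $\Sigma_n$ that is fixed before the procedure is chosen.*

*(iii) If $\gamma$ is replaced by $\log_2e$ in the conditions on $\kappa$, then $\alpha_0$ and $\Sigma_n$ may be taken independent of $a$.*

Thus the procedure does asymptotically no better than the zero predictor, although exhaustive search is persistent at $k=n^\kappa$.

The proof requires many sparse predictors that are nearly uncorrelated. Two random $k$-term sums of independent variables have correlation of order $1/k$ once they share a term. We obtain much smaller correlations from sums in which almost everything cancels. The cancellation comes from Ryser's (1963) inclusion–exclusion formula for the permanent.

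We use the theorem of Brègman (1973): a square 0–1 matrix with row sums $N_l\ge1$ has permanent at most $\prod_l(N_l!)^{1/N_l}$. The extension to non-negative matrices in part (i) below follows Soules (2003). Write $[w]=\{1,\dots,w\}$.

**Lemma 2** *For every $\mu>1/e$ there is a constant $C$ with the following properties.*

*(i) Every non-negative $w\times w$ matrix satisfies*
$$\operatorname{per}(g_{lj})\le\prod_l\Big(\mu\sum_jg_{lj}+C\max_jg_{lj}\Big).$$

*(ii) Let $J_1,\dots,J_w$ be independent and uniform on $[w]^r$. Let $\mathcal P$ be the event that each of the $r$ coordinates takes $w$ distinct values. For $f\ge0$ and $K>0$,*
$$E\,1_{\mathcal P}\prod_lf(J_l)\le\Big[\mu^rEf+(\mu+C)^r\big(K/w+E(f-K)_+\big)\Big]^w,$$
*where the expectations on the right are uniform averages over $[w]^r$.*

**Proof.** Choose $C$ so that $(N!)^{1/N}\le\mu N+C$ for all $N\ge1$. Write row $l$ as the integral of the 0–1 rows $(1\{g_{lj}>y\})_j$ over $0<y<\max_jg_{lj}$. The permanent is linear in each row, so Brègman's theorem gives (i).

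For a function $g\ge0$ on $[w]$, let $\mathsf Ag$ be its average and $\mathsf Mg=w^{-1}\max g$. Apply (i) to the $r$ coordinates in turn, holding the later ones fixed. The left side of (ii) is then at most the $w$-th power of the number obtained by applying $\mu\mathsf A+C\mathsf M$ to $f$ in every coordinate.

Both operations are monotone, subadditive and positively homogeneous, and $\mathsf M\le\mathsf A$. So this number is at most a weighted sum of $2^r$ compositions, of total weight $(\mu+C)^r$. The composition without $\mathsf M$ contributes $\mu^rEf$. Every other composition maps $\min(f,K)$ to at most $K/w$, and $(f-K)_+$ to at most $E(f-K)_+$. □

An *$(M,k)$-system* consists of at most $M$ vectors $v_j$ in a Euclidean space, and a random unit vector $t$ with finitely many values. Each value is a linear combination of at most $k$ of the $v_j$, and any two values have a non-negative inner product. A prime denotes an independent copy. We begin with the simpler of two constructions.

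**Proposition 1** *For every $\delta>0$ there is an integer $K$, and there are $(k^K,k)$-systems, such that*
$$P\big(\langle t,t'\rangle>k^{-\log_2e+\delta}\big)$$
*tends to zero faster than every power of $k$.*

**Proof.** Let $w=\lfloor\log_2k\rfloor$ and $Q=Kw$. For $S\subset[Q]$ put $v_S=(\sum_{z\in S}e_z)^{\otimes w}$, where the $e_z$ are orthonormal. Let $I:[Q]\to[w]$ be uniform among the *balanced* maps, those taking every value equally often. By inclusion–exclusion,
$$T=\sum_{A\subset[w]}(-1)^{w-|A|}v_{I^{-1}(A)}=\sum_{I(z_1),\dots,I(z_w)\text{ distinct}}e_{z_1}\otimes\dots\otimes e_{z_w}.$$
Put $t=T/\|T\|$ and $g_{lj}=\#\{z:I(z)=l,\ I'(z)=j\}$. Then $\langle t,t'\rangle=K^{-w}\operatorname{per}(g_{lj})$.

Call $z$ a repeat if $(I(z),I'(z))$ has already occurred at a smaller index. If there are at most $w$ repeats, then $\sum_l\max_jg_{lj}\le2w$. Lemma 2(i) and the arithmetic–geometric mean inequality then give
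$$\langle t,t'\rangle\le(\mu+2C/K)^w.$$
Choose $\mu$ near $1/e$ and then $K$ large. For large $k$ the right side is below $k^{-\log_2e+\delta}$.

If the values of $I'$ were independent and uniform, each $z$ would be a repeat with conditional probability at most $K/w$. Such a map is balanced with probability $Q!/(K!^ww^Q)\ge e^{-Q}$. So the probability of more than $w$ repeats is at most $e^Q2^Q(K/w)^w$. This decreases faster than every power of $2^w$. □

In the second construction every index $z$ reads several of the inclusion–exclusion variables at once, and attaches a random label to what it reads. The cancellation survives, and the labels improve the base $e$ to $2e$.

**Proposition 2** *For every $\delta\in(0,1)$ and $\nu\ge1$ there is a $\lambda_0$ such that, for each $\lambda\ge\lambda_0$ and all large $k$, some $(k^\lambda,k)$-system satisfies*
$$P\big(\langle t,t'\rangle>k^{-\gamma+\delta}\big)\le k^{-\lambda\nu}.$$

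**Proof.** We first find a $k_0=k_0(\delta,\nu)\ge2$ such that, for every large $m_0$, some $(m_0,k_0)$-system satisfies
$$P\big(\langle t,t'\rangle>k_0^{-\gamma+\delta}\big)\le m_0^{-\nu}.\tag{5}$$

*The vectors.* The integers $c$ and $w$ are chosen below, and $k_0=2^{cw}$. Let $Q$ be the largest multiple of $w^c$ with $4^{cQ}\le m_0$. Let $\mathcal A=\{0,1\}^c\times\{0,1\}^c$, and let $e_{z,y}$, $z\in[Q]$, $y\in\mathcal A$, be orthonormal. For each word $u\in\mathcal A^Q$ put
$$v_u=\Big(Q^{-1/2}\sum_ze_{z,u(z)}\Big)^{\otimes w}.$$

*The sparse combination.* Let $I=(I_1,\dots,I_c):[Q]\to[w]^c$ be a uniform balanced map. Independently, let $h_1,\dots,h_Q$ be independent uniform maps of $\{0,1\}^c$ into itself. For a 0–1 matrix $x$ of size $c\times w$, with $|x|$ ones, define
$$x[z]=(x_{1,I_1(z)},\dots,x_{c,I_c(z)}),\qquad u_x(z)=\big(x[z],h_z(x[z])\big).$$
Put
$$T=2^{-cw}\sum_x(-1)^{|x|}v_{u_x},\qquad t=T/\|T\|.$$

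Expand the tensor power. The term indexed by $(z_1,\dots,z_w)$ depends on $x$ only through the entries $(i,I_i(z_l))$. Call the tuple an *$I$-cover* if these are all the $cw$ entries. If it is not a cover, summing over an unread entry cancels the term. If it is a cover, the map $x\mapsto(x[z_1],\dots,x[z_w])$ is a bijection and the sum factorizes. Therefore
$$T=Q^{-w/2}\sum_{I\text{-covers}}g_{z_1}\otimes\dots\otimes g_{z_w},\qquad g_z=2^{-c}\sum_{y\in\{0,1\}^c}(-1)^{|y|}e_{z,(y,h_z(y))}.$$
The covers form a fraction $(w!/w^w)^c$ of all tuples, so
$$\|T\|^2=2^{-cw}(w!/w^w)^c\ge(2e)^{-cw}.\tag{6}$$

*The inner product.* Let $N_z$ be the number of $y$ with $h_z(y)=h_z'(y)$. Then $\langle g_z,g_z'\rangle=4^{-c}N_z$, and vectors with different indices $z$ are orthogonal. For $j\in[w]^{2c}$ put
$$p(j)=\frac{w^{2c}}Q\#\{z:(I,I')(z)=j\},\qquad f(j)=\frac{w^{2c}}Q\sum_{z:\,(I,I')(z)=j}N_z.$$
Only tuples that are covers for both $I$ and $I'$ contribute to $\langle T,T'\rangle$. In the notation of Lemma 2(ii), with $r=2c$,
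$$\langle T,T'\rangle=4^{-cw}E\,1_{\mathcal P}\prod_lf(J_l)\ge0.\tag{7}$$

Put $\Lambda=2+2c\nu$. We claim that, outside an event of probability at most $m_0^{-\nu}$, the uniform averages satisfy
$$Ef\le\Lambda,\qquad E\,p\log p\le\Lambda.\tag{8}$$
The variable $Q\,Ef=\sum_zN_z$ is binomial with mean $Q$. So the first inequality fails with probability at most $e^{(e-1-\Lambda)Q}\le e^{-2c\nu Q}$.

For the second, suppose for the moment that the values of $I$ and $I'$ are independent and uniform. By the method of types (Cover and Thomas, 2006, Section 11.1), it fails with probability at most $(Q+1)^{w^{2c}}e^{-\Lambda Q}$, and each map is balanced with probability at least $(Q+1)^{-w^c}$. Given that both maps are balanced, the probability of failure is thus at most $e^{-2c\nu Q}$ for large $Q$. Since $e^2>4$ and $m_0<4^{c(Q+w^c)}$, the claim follows for large $m_0$.

Assume (8), and take $K=2^c\sqrt w$. Since $f\le2^cp$ and $p\log p\ge-1$,
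$$K/w+E(f-K)_+\le2^c\Big(\frac1{\sqrt w}+E\,p1\{p>\sqrt w\}\Big)\le2^c\Big(\frac1{\sqrt w}+\frac{2(\Lambda+1)}{\log w}\Big).$$

Now set $\mu=2^{\delta/4}/e$, and choose $c$ so that $2\Lambda\le2^{c\delta/2}$. Then choose $w$ so large that $(\mu+C)^{2c}$ times the last bound is at most $\mu^{2c}\Lambda$. These choices do not depend on $m_0$. By (6), (7) and Lemma 2(ii),
$$\langle t,t'\rangle\le\big[(e/2)^c\,2\Lambda\mu^{2c}\big]^w\le\big[(2e)^{-c}2^{c\delta}\big]^w=k_0^{-\gamma+\delta}.$$
This proves (5).

*Passing to large $k$.* Apply (5) with $\delta/3$ and $\nu_1=9(2\nu+1)/\delta$ in place of $\delta$ and $\nu$. Take $m_0=k_0^\lambda$, which is allowed for all large $\lambda$. Put $\theta_0=k_0^{-\gamma+\delta/3}$, and define $q>0$ by $\theta_0^q=m_0^{-\nu_1}$. Then $E\langle t,t'\rangle^q\le2\theta_0^q$.

Let $R=\lfloor\log k/\log k_0\rfloor$. Take all $R$-fold tensor products of the $v_u$, and the tensor product of $R$ independent copies of $t$. This is a $(k^\lambda,k)$-system, and its inner products multiply. By Markov's inequality and $\gamma<3$, the inner product exceeds $(\theta_0k_0^{\delta/3})^R$ with probability at most
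$$\big(2k_0^{-q\delta/3}\big)^R\le\big(2m_0^{-2\nu-1}\big)^R\le m_0^{-\nu(R+1)}\le k^{-\lambda\nu}.$$
Finally, $(\theta_0k_0^{\delta/3})^R\le k^{-\gamma+\delta}$ for large $k$. □

It remains to turn a system into distributions. When the covariance is unknown, we shrink the variance in the direction of $t$. This is the negative spike used by Buhai et al. (2024) and Kelner et al. (2024).

**Proof of Theorem 3:** We may take $k=\lceil n^\kappa\rceil$ and $\alpha\ge2$. Put $\theta=k^{-\gamma+\delta}$. Let $\eta=1$ if $\kappa>1/\gamma$, and $\eta=\sqrt\theta$ otherwise. For a small enough $\delta$, in either case $\eta^2\theta=o(1/n)$.

Apply Proposition 2 with $\nu=4a+10$ and $\lambda=\alpha/(2\kappa)$, which is allowed for large $\alpha$. Since $m^{1/2}\le k^\lambda\le m$ for large $n$, we get an $(m,k)$-system with
$$P(\langle t,t'\rangle>\theta)\le m^{-2a-5}.\tag{9}$$
For (iii), replace $\gamma$ by $\log_2e$ and use Proposition 1 with $\alpha\ge K$. That one sequence of systems satisfies (9) eventually, for every $a$. The rest of the proof is common to all cases.

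*The distributions.* Put $X_j=\langle v_j,W\rangle$, repeating variables if needed to obtain $m$ of them. Under $F_0$, $(Y,W)$ is standard normal. Let $\rho^2=1-\sigma^2$. Under $F_t$, the pair $(Y,\langle t,W\rangle)$ has covariance
$$\begin{pmatrix}1&\rho\eta\\ \rho\eta&\eta^2\end{pmatrix},$$
and the part of $W$ orthogonal to $t$ is standard normal and independent of the pair.

The regression function is $(\rho/\eta)\langle t,W\rangle$. It belongs to $B_k^n$ and has risk $\sigma^2$. When $\eta=1$ the law of $X$ does not depend on $t$, as (ii) requires.

Write $\mathrm{Id}+\Delta_t$ for the covariance of $(Y,W)$, and $\ell_t=dF_t/dF_0$. This covariance has its eigenvalues in $(0,2)$. With $r=\langle t,t'\rangle$, Gaussian integration gives
$$E_0\ell_t\ell_{t'}=\det(\mathrm{Id}-\Delta_t\Delta_{t'})^{-1/2}=\big[(1-\rho^2\eta^2r)^2-(1-\eta^2)^2r^2\big]^{-1/2}.$$
For the second equality, the determinant reduces to $\det(\mathrm{Id}-H)\det(\mathrm{Id}+H)$, where
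$$H=\begin{pmatrix}0&\rho\eta\\ \rho\eta&\eta^2-1\end{pmatrix}\begin{pmatrix}1&0\\0&r\end{pmatrix}.$$

The expression in square brackets decreases on $0\le r\le1$. It is at least $1-3\eta^2\theta$ for $r\le\theta$, and at least $\eta^2\sigma^4$ at $r=1$. Hence, for large $n$,
$$E_0(\ell_t-1)(\ell_{t'}-1)\le\begin{cases}3\eta^2\theta,&r\le\theta,\\ m,&\text{always}.\end{cases}\tag{10}$$

*A single query.* We use the averaging argument of Feldman et al. (2017). Let $\psi(t)$ take values in a Hilbert space. Suppose that $\langle\psi(t),\psi(t')\rangle$ is at most $\chi\ge0$ when $\langle t,t'\rangle\le\theta$, and at most $m$ always. Then for every fixed $g$,
$$P\big(\langle g,\psi(t)\rangle^2>(\chi+m^{-2})\|g\|^2\big)\le2m^{-a-1}.\tag{11}$$
Otherwise one of the two signs of $\langle g,\psi(t)\rangle$ would give an event $\mathcal E$, of probability above $m^{-a-1}$, with $\|E(\psi(t)\mid\mathcal E)\|^2>\chi+m^{-2}$. But by (9),
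$$\|E(\psi(t)\mid\mathcal E)\|^2=E\big(\langle\psi(t),\psi(t')\rangle\mid t,t'\in\mathcal E\big)\le\chi+m\cdot m^{-2a-5}\cdot m^{2a+2}=\chi+m^{-2}.$$

Apply (11) with $\psi(t)=\ell_t-1$ and $g=\phi-E_0\phi$. By (10) we may take $\chi=3\eta^2\theta$, and then $\chi+m^{-2}\le1/(2n)$ for large $n$. By Lemma 1, the answer $E_0\phi$ is admissible under $F_t$ except on a set of $t$ of probability at most $2m^{-a-1}$.

*The whole procedure.* Fix the seed. The null run contains at most $m^a$ queries. So with probability at least $1-2/m$ over $t$, the null rule produces the null run. Its output $\langle g,W\rangle$ does not depend on $t$.

Put $s=\langle g,t\rangle$ and $\zeta=\theta+m^{-2}$. By (11) with $\psi(t)=t$, we have $s^2\le\zeta\|g\|^2$ with probability at least $1-2/m$. In that case the risk under $F_t$ is
$$1-2\rho\eta s+\|g\|^2-(1-\eta^2)s^2\ \ge\ 1-2\sqrt\zeta\,\|g\|+(1-\zeta)\|g\|^2\ \ge\ 1-\frac\zeta{1-\zeta}.$$
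Averaging over the seed, there is a value of $t$ for which this bound holds with probability at least $1-4/m$. Take $F_n=F_t$. □

**Remark 2** The construction also has a consequence that involves no model of computation. Take $\eta=1$ and any $m^a$ derived variables. By (11), most values of $t$ have correlation at most $\sqrt\zeta$ in absolute value with all of them. An $l_1$ ball over these variables that comes within $1/2$ of such a $t$ must have radius at least $1/(2\sqrt\zeta)$. For small $\delta$ and large $k$ this exceeds $k^{1.22}$, whereas the assumption in Theorem 7 of GR gives a radius of order $k^{1/2}$.

## 5 Concluding Remarks

The results give two senses in which the Lasso cannot be improved. On its own ball it attains the best possible constant. For a known covariance, and with enough derived variables, it matches every query procedure of polynomial cost, at the price of a factor $\log n$ in the number of observations. This supports the case made by GR for over-parametrization. Theorem 2 is an existence statement, however, and does not say how to find the derived variables.

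Over-parametrization also has a limit. Without an assumption on the coefficients or the covariance, query procedures of cost polynomial in $m$ and $n$ fail throughout the range from $k=n^{0.205}$ to $k=o(n/\log n)$, where exhaustive search succeeds. For this exponent $\alpha$ must be large relative to the degree of the polynomial. By Theorem 3(iii), for $k\ge n^{0.347}$ one fixed $\alpha$ defeats all polynomials.

By (6), the predictors of Proposition 2 have $l_1$ norm at most $k^{\gamma/2}$. So the exponent for a known covariance is exact for that family. We do not know whether it is exact over all covariances. In particular, it remains open whether **B** alone allows persistence at polynomial cost with $k=n^\epsilon$ for some $\epsilon>0$.
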